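\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newenvironment{pf}{\noindent\textit{\textbf{Proof}}: }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{center}
{\LARGE Le Cam spacings theorem in dimension $d$:\\[2mm] optimal rates and Edgeworth expansions\\[2mm] without smoothness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent MSC 2020: 60F05, 62E20, 62G30.

\section*{Abstract}

The coordinates of $n-1$ uniform points cut $[0,1]^d$ into $n^d$ cells. For $d=2$, Cucala (2005) proved that the sum of a function $g$ of the normalised cell volumes is asymptotically normal when $g$ is continuous, square integrable and suitably dominated. We prove this for every $d\ge2$ and measurable $g$ under weaker moment conditions, and we obtain the optimal Berry--Esseen rate. If $g$ is non-affine, locally bounded and has all moments, an Edgeworth expansion holds with the optimal remainder $O(n^{1/2-d})$. No smoothness or Cram\'er condition is needed, in contrast with dimension one. The number of small cells satisfies a local limit theorem.

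\section{Introduction}

Many tests of uniformity on an interval use a sum of functions of the spacings (Pyke, 1965). Such sums are asymptotically normal by a theorem of Le Cam (1958); see also Holst (1979) and Beirlant \textit{et al.} (1991). Does \& Klaassen (1984) obtained a Berry--Esseen bound, and Does \textit{et al.} (1987) an Edgeworth expansion under a Cram\'er condition. Some such condition is needed, since the distribution function of the number of short spacings has jumps of order $n^{-1/2}$.

To test complete spatial randomness, Cucala (2005) took as spacings in $[0,1]^2$ the cell areas of the grid drawn through the points. The resulting tests are studied by Cucala \& Thomas-Agnan (2006). Cucala's theorem gives asymptotic normality when the function $g$ applied to the areas is continuous, is square integrable and satisfies two domination conditions on its dilates. We know of no later improvement, and of no rate of convergence. The nearest limit theorems concern $U$-statistics of the spacings of one real sample (Tung \& Jammalamadaka, 2012; Singh \& Misra, 2021). Baryshnikov \textit{et al.} (2009) treat a different multivariate notion, based on nearest neighbours.

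If spacings were independent, the statistic would be a multisample $U$-statistic. For $U$-statistics of degree two in independent variables, kernel moments of order $4/3$ and $5/3$ give normality and the Berry--Esseen bound, provided the projection has moments of order $2$ and $3$ respectively (Friedrich, 1989; Koroljuk \& Borovskich, 1994). Bentkus \textit{et al.} (2009) treat higher degrees. Expansions with remainder $o(n^{-1})$ are known under Cram\'er's condition together with a condition on the quadratic part (Bickel \textit{et al.}, 1986; Bloznelis \& G\"otze, 2022).

In this paper we first remove all regularity assumptions from Cucala's theorem, extend it to every dimension and find its rate, with the moment exponents of the independent case. The main result then shows that the lattice obstruction of dimension one recedes as the dimension grows. For every bounded measurable non-affine $g$, a smooth expansion approximates the distribution function to within $O(n^{1/2-d})$. For indicator functions this is the size of the atoms.

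Several tools are borrowed. The comparison of part of the spacings with exponential variables, and the Fourier formula for the conditioning, are those of Le Cam (1958) and Holst (1979). Blocks whose size depends on the frequency are standard for $U$-statistics (see Bentkus \textit{et al.}, 2009). Symmetrisation at high frequencies goes back to G\"otze (1979). We use it for events, as Costello \textit{et al.} (2006) do, and with a depth depending on the frequency, as Berkowitz (2018) and Sah \& Sawhney (2022) do for subgraph counts. The new step is a small ball estimate for sums of random dilates of $g$, which makes Cram\'er and rank assumptions unnecessary.

\section{Spacings in $[0,1]^d$}

\subsection{Definition}

Fix $d\ge2$ and take $n-1$ points of $[0,1]^d$. Their $k$-th coordinates cut $[0,1]$ into intervals of lengths $D^k_1,\dots,D^k_n$. The $d$-dimensional spacings are the $n^d$ volumes $D^1_{i_1}\cdots D^d_{i_d}$. We put $X^k_i=nD^k_i$ and call $(X^k_1,\dots,X^k_n)$ the $k$-th \emph{axis}. The superscript is dropped when only one axis is involved.

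\subsection{Uniformity hypothesis}

The points are assumed independent and uniform. Let $E,E_1,E_2,\dots$ be independent exponential variables with mean $1$, and let $\gamma_n$ be the density of $E_1+\dots+E_n$. The axes are independent. Each is uniform on a simplex and has the law of $(E_1,\dots,E_n)$ given $E_1+\dots+E_n=n$. This implies the following property.

\begin{quote}
(P) Given the sums $S_j=X_{2j-1}+X_{2j}$, $j\le m$, and the $X_i$, $i>2m$, the variables $X_{2j-1}$, $j\le m$, are independent and uniform on $[0,S_j]$.
\end{quote}

\section{Asymptotic distribution of additive functions of spacings}

\subsection{Main results}

Let $W_k=E_1\cdots E_k$ and $W_0=1$. Let $g:(0,\infty)\to\mathbb R$ be a Borel function with $\E|g(W_d)|<\infty$, and put
\[
V_n=\sum_{i_1,\dots,i_d=1}^n g(X^1_{i_1}\cdots X^d_{i_d}),\qquad \mu=\E g(W_d),\qquad T_n=\frac{V_n-n^d\mu}{n^{d-1/2}} .
\]
Define $g_k(x)=\E g(xW_{d-k})$ for $1\le k\le d$, and $g_0=\mu$. When $\E g_1(E)^2<\infty$, let
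\[
\psi(x)=g_1(x)-\mu-(x-1)\,\mathrm{Cov}(g_1(E),E),\qquad \tau^2=\E\psi(E)^2,\qquad \sigma^2=d\tau^2 .
\]
Thus $\E\psi(E)=\E E\psi(E)=0$. We call $g$ \emph{affine} if it agrees almost everywhere with an affine function. In that case $T_n=0$ almost surely.

A function of $k$ variables is \emph{canonical} if its integral in each variable against the exponential law vanishes. The kernels
\[
h_k(x_1,\dots,x_k)=\sum_{B\subset\{1,\dots,k\}}(-1)^{k-|B|}g_{|B|}\Big(\prod_{j\in B}x_j\Big)
\]
are canonical, and Hoeffding's decomposition reads $g(x_1\cdots x_d)=\sum_Ah_{|A|}((x_k)_{k\in A})$, where $A$ runs over the subsets of $\{1,\dots,d\}$. Since $\sum_i(X_i-1)=0$, we get $T_n=L+R$, with
\[
L=\frac1{\sqrt n}\sum_{k=1}^d\sum_{i=1}^n\psi(X^k_i),\qquad R=\sum_{|A|\ge2}R_A,\qquad
R_A=n^{\frac12-|A|}\sum_{(i_k)_{k\in A}}h_{|A|}\big((X^k_{i_k})_{k\in A}\big).
\]

\begin{theo}\label{t1}
Assume $\E|g_k(W_k)|^{2k/(2k-1)}<\infty$ for $1\le k\le d$. Then $T_n$ converges in distribution to $\mathcal N(0,\sigma^2)$, and $\sigma>0$ unless $g$ is affine.
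\end{theo}

Let $\Phi$ be the standard normal distribution function.

\begin{theo}\label{t2}
Assume that $g$ is not affine and that $\E|g_k(W_k)|^{(2k+1)/(2k-1)}<\infty$ for $1\le k\le d$. Then
\[
\sup_z|\Prob(T_n\le\sigma z)-\Phi(z)|=O(n^{-1/2}).
\]
\end{theo}

By Jensen's inequality, Theorem \ref{t1} applies when $g_1(E)\in L^2$ and $g(W_d)\in L^{4/3}$, and Theorem \ref{t2} when $g_1(E)\in L^3$ and $g(W_d)\in L^{5/3}$. In particular, $\E g(W_2)^2<\infty$ alone gives the conclusion of Cucala (2005).

Let $\M$ be the class of functions $f$ with $\E|f(W_d)|^p<\infty$ for all $p\ge1$, and let $\D=x\,d/dx$.

\begin{theo}\label{t3}
Let $g\in\M$ be non-affine. There are real polynomials $P_1,P_2,\dots$, depending only on $g$ and $d$, such that the following holds, where
\[
\Psi_{n,J}=\Phi+\Phi'\sum_{j=1}^{J-1}n^{-j/2}P_j,\qquad \Delta_{n,J}=\sup_z|\Prob(T_n\le\sigma z)-\Psi_{n,J}(z)| .
\]
\begin{itemize}
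\item[(a)] $\Delta_{n,2d-1}=O(n^{1/2-d+\varepsilon})$ for every $\varepsilon>0$.
\item[(b)] If $g$ is bounded on compact subsets of $(0,\infty)$, then $\Delta_{n,2d-1}=O(n^{1/2-d})$.
\item[(c)] If $g$ is locally absolutely continuous and $\D g\in\M$, then $\Delta_{n,J}=O(n^{-J/2})$ for every $J$.
\item[(d)] If $g=\mathbf 1_{(0,b]}$ with $b>0$, then for every $J$, uniformly in $v\in\mathbb Z$,
\[
\sigma n^{d-1/2}\,\Prob(V_n=v)=\Psi_{n,J}'\Big(\frac{v-n^d\mu}{\sigma n^{d-1/2}}\Big)+O(n^{-J/2}).
\]
\end{itemize}
The first polynomial is $P_1(z)=-\kappa_1/\sigma-\kappa_3(z^2-1)/(6\sigma^3)$, where
\[
\kappa_1=-\tfrac d2\,\E E^2\psi(E),\qquad \kappa_3=d\,\E\psi(E)^3+3d(d-1)\,\E\big[g(W_d)\psi(E_1)\psi(E_2)\big].
\]
\end{theo}

Part (c) covers the variance and the absolute mean deviation of the spacings, $g(x)=(x-1)^2$ and $g(x)=|x-1|$, as well as $\log x$ and $x\log x$. Optimality is discussed in Section \ref{sharp}.

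In the proofs $n$ is large. The letters $C$ and $c$ denote positive constants which may depend on $g$, $d$ and other fixed parameters, but not on $n$ or on the frequency.

\subsection{Behaviour of the linear and remainder terms}

\subsubsection{Preliminary results}

\begin{lem}\label{dom}
If $m\le3n/4$ and $H\ge0$, then $\E H(X_1,\dots,X_m)\le C\,\E H(E_1,\dots,E_m)$, with $C$ absolute.
\end{lem}
\begin{pf}
The ratio of the two densities is $\gamma_{n-m}(n-\sum_{i\le m}x_i)/\gamma_n(n)$. It is bounded, by Stirling's formula.
\end{pf}

\begin{lem}\label{mom}
Let $h$ be canonical, $p\ge1$ and $I_1,\dots,I_k\subset\{1,\dots,n\}$. Then
\[
\E\Big|\sum_{I_1\times\dots\times I_k}h(X^1_{i_1},\dots,X^k_{i_k})\Big|^p\le C_{k,p}\,(|I_1|\cdots|I_k|)^{\max(1,p/2)}\,\E|h(E_1,\dots,E_k)|^p .
\]
The same holds if some axes are replaced by independent exponential samples.
\end{lem}
\begin{pf}
Cut each index set into two halves and apply Lemma \ref{dom} on each axis. This reduces the claim to exponential samples. For centred i.i.d.\ variables, $\E|\xi_1+\dots+\xi_m|^p\le C_pm^{\max(1,p/2)}\E|\xi_1|^p$ by the Marcinkiewicz--Zygmund inequality. Apply this to one axis at a time, with the others fixed.
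\end{pf}

\begin{lem}\label{lap}
For $1\le k<d$, the function $g_k$ is real analytic on $(0,\infty)$ and determines $g$ almost everywhere. It is affine only if $g$ is.
\end{lem}
\begin{pf}
We have $xg_k(x)=\int_0^\infty g_{k+1}(w)e^{-w/x}dw$. The corresponding integral for $|g|$ is finite for almost every $x$, hence by monotonicity for every $x$. Laplace transforms are analytic and injective. Finally, $g\mapsto g_k$ fixes the affine functions.
\end{pf}

This proves the assertion on $\sigma$ in Theorem \ref{t1}. From now on $g$ is not affine.

For a real Borel function $F$ put
\begin{gather*}
\beta_F(s)=\big|\E\big(e^{\ii(F(E_1)+F(E_2))}\mid E_1+E_2=s\big)\big|,\\
[F]=\min_\alpha\big\|e^{\ii(F(E_1)+F(E_2))}-e^{\ii\alpha(E_1+E_2)}\big\|_2 ,
\end{gather*}
where $\alpha$ runs over real Borel functions. The minimum is attained at the argument of the conditional expectation, so $\E\beta_F(E_1+E_2)=1-[F]^2/2$. Clearly $[F\pm G]\le[F]+[G]$ and $[F]\le2\|F(E)\|_2$, and $[F]=0$ for affine $F$.

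Let $Z$ be an integrable function of the spacings which does not involve $X^1_1,\dots,X^1_{2m}$. By (P),
\begin{equation}\label{pair}
\big|\E Ze^{\ii\sum_iF(X^1_i)}\big|\le\E\Big[|Z|\prod_{j\le m}\beta_F(X^1_{2j-1}+X^1_{2j})\Big].
\end{equation}
Taking $Z=1$ and $m=\lfloor n/4\rfloor$, and using Lemma \ref{dom}, we obtain
\begin{equation}\label{cf}
\big|\E e^{\ii\sum_iF(X_i)}\big|\le Ce^{-n[F]^2/8}
\end{equation}
with $C$ absolute. We need three lower bounds for $[F]$. Write $\nabla_vF(x)=F(x+v)-F(x)$.

\begin{lem}\label{low}
The constants below do not depend on $F$, $f$, $v$ or $\lambda$.
\begin{itemize}
\item[(i)] For a compact interval $I\subset(0,\infty)$ and $0\le v\le1$,
\[
\iint_{I^2}\big|e^{\ii(\nabla_vF(x)-\nabla_vF(y))}-1\big|^2dx\,dy\le C[F]^2 .
\]
\item[(ii)] For $\varphi\in C_c^\infty(0,\infty)$ there is a compact interval $I\subset(0,\infty)$ such that, for locally integrable $F$,
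\[
\Big|\int F\varphi''\Big|\le C[F]+C\int_I|F|\mathbf 1_{\{|F|>1\}} .
\]
\item[(iii)] There is $c>0$ such that $[\lambda f]\ge c\min(|\lambda|,1)$ for all real $\lambda$ and all locally absolutely continuous $f$ with $\int_1^3|f'-g_1'|\le c$.
\end{itemize}
\end{lem}
\begin{pf}
Take a minimiser $\alpha$ with values in $[-\pi,\pi]$, and put $\Gamma(x,y)=e^{\ii(F(x)+F(y))}-e^{\ii\alpha(x+y)}$. On a bounded set, the Lebesgue $L^2$ norm of $\Gamma$ is at most $C[F]$.

(i) The integrand equals $|\Gamma(x+v,y)-\Gamma(x,y+v)|^2$.

(ii) Choose $\zeta\in C_c^\infty(0,\infty)$ with integral $1$, let $I$ contain the supports of $\varphi$ and $\zeta$, and put $K(x,y)=(\partial_x-\partial_y)\{\varphi'(x)\zeta(y)\}$. Then $\int K\,dy=\varphi''(x)$, $\int K\,dx=0$, and $K$ is orthogonal to functions of $x+y$. Hence $\int F\varphi''=\iint Ku$, with $u=F(x)+F(y)-\alpha(x+y)$. If $|F(x)|$ and $|F(y)|$ are at most $1$, then $|u|\le\pi+2<2\pi$, so $|u|\le C|e^{\ii u}-1|=C|\Gamma|$. Otherwise $|u|\le(2+\pi)\max(|F(x)|,|F(y)|)$, and this maximum exceeds $1$. Integration gives the claim.

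(iii) Let $\lambda\neq0$ and $v=v_0\min(1,1/|\lambda|)$. On $[1,2]^2$ put $u_f=\lambda(\nabla_vf(x)-\nabla_vf(y))$. As $v\to0$, $u_{g_1}/(\lambda v)$ tends uniformly to $g_1'(x)-g_1'(y)$, which is not identically zero by Lemma \ref{lap}. So for a small fixed $v_0$ we have $|u_{g_1}|\le1$ and $\iint|u_{g_1}|\ge c_0|\lambda|v$, with $c_0>0$. Therefore
\[
\iint|e^{\ii u_f}-1|\ge\frac12\iint|u_{g_1}|-\iint|u_f-u_{g_1}|\ge|\lambda|v\Big(\frac{c_0}2-2\int_1^3|f'-g_1'|\Big).
\]
Now use (i) and the Cauchy--Schwarz inequality.
\end{pf}

\subsubsection{Behaviour of $L$}

Assume $\E g_1(E)^2<\infty$. Put $\xi(x)=t\psi(x)+s(x-1)$ and $\chi=\chi(t,s)=\E e^{\ii\xi(E)/\sqrt n}$. For fixed $r\ge0$ and $H$ with $\E|H(E_1,\dots,E_r)|<\infty$,
\begin{equation}\label{bart}
\E\big[H(X_1,\dots,X_r)e^{\ii t\sum_{i\le n}\psi(X_i)/\sqrt n}\big]=\E\big[H(E_1,\dots,E_r)Q_r(t;E_1,\dots,E_r)\big],
\end{equation}
where
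\begin{equation}\label{Q}
Q_r(t;x)=\frac1{2\pi\sqrt n\,\gamma_n(n)}\int_{\mathbb R}e^{\ii\sum_{i\le r}\xi(x_i)/\sqrt n}\,\chi^{n-r}\,ds .
\end{equation}
Indeed, integrating out the last $n-r$ spacings produces the $(n-r)$-fold convolution of $e^{\ii t\psi(x)/\sqrt n-x}\mathbf 1_{\{x>0\}}$, evaluated at $n-\sum_{i\le r}x_i$. The function being convolved lies in $L^1\cap L^2$, so Fourier inversion applies. The denominator in (\ref{Q}) tends to $\sqrt{2\pi}$, and Stirling's series expands it in powers of $1/n$.

The vector $(\psi(E),E-1)$ is centred with covariance $\mathrm{diag}(\tau^2,1)$. Also
\[
|\chi|\le(1+s^2/n)^{-1/2}+|t|\,\E|\psi(E)|/\sqrt n,
\]
and $\int|\chi|^2ds=\pi\sqrt n$ by Plancherel's theorem. Choose $c_2>0$ small, and then $c_1\in(0,c_2)$ small. For $|t|\le c_1\sqrt n$ we get
\begin{equation}\label{tail}
|\chi|\le e^{-c(t^2+s^2)/n}\ \text{ if }|s|\le c_2\sqrt n,\qquad \int_{|s|>c_2\sqrt n}|\chi|^{n-r}ds=O(e^{-cn}).
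\end{equation}
By dominated convergence $Q_0(t)\to e^{-\tau^2t^2/2}$. Since $\E e^{\ii tL}=Q_0(t)^d$, the variable $L$ converges in distribution to $\mathcal N(0,\sigma^2)$. This is Le Cam's theorem.

If $\E|\psi(E)|^{J+2}<\infty$ and $c_2$ is small enough, then for $|t|,|s|\le c_2\sqrt n$,
\begin{equation}\label{BR}
\chi^{n-r}=e^{-(\tau^2t^2+s^2)/2}\sum_{j=0}^{J-1}n^{-j/2}q_{r,j}(t,s)+O\big(n^{-J/2}e^{-c(t^2+s^2)}\big).
\end{equation}
The $q_{r,j}$ are polynomials, with $q_{r,0}=1$ and $q_{r,1}=\ii^3\E\xi(E)^3/6$. For $r=0$ this is the classical expansion of the characteristic function of a sum (Bhattacharya \& Rao, 1976, Section 9). For other $r$, multiply by the Taylor expansion of $\chi^{-r}$.

Suppose now that $\E|\psi(E)|^3<\infty$. By (\ref{tail}) and (\ref{BR}), $Q_0(t)=e^{-\tau^2t^2/2}+O(n^{-1/2}e^{-ct^2})$ for $|t|\le c_1\sqrt n$. For $|t|\le1$ we also use
\[
Q_0'(t)=\ii\sqrt n\,\E[\psi(E)Q_1(t;E)],\qquad \ii\sqrt n\,\E\big[\psi(E)e^{\ii\xi(E)/\sqrt n}\big]=-\tau^2t+O\Big(\frac{1+s^2}{\sqrt n}\Big).
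\]
These give $Q_0'(t)=-\tau^2te^{-\tau^2t^2/2}+O(n^{-1/2})$, so the error in $Q_0(t)$ is $O(|t|n^{-1/2})$ there. Consequently
\begin{equation}\label{lin}
\int_{|t|\le c_1\sqrt n}\big|\E e^{\ii tL}-e^{-\sigma^2t^2/2}\big|\frac{dt}{|t|}=O(n^{-1/2}).
\end{equation}

\subsubsection{Behaviour of $R$: proofs of Theorems \ref{t1} and \ref{t2}}

Let $|A|=k\ge2$. Under the assumptions of Theorem \ref{t1}, $h_k\in L^p$ for $p=2k/(2k-1)$, and Lemma \ref{mom} gives $\|R_A\|_p\le C\|h_k\|_p$. Truncating $h_k$ and centring it in each variable approximates it in $L^p$ by bounded canonical kernels. For such a kernel the corresponding sum has $L^2$ norm $O(n^{(1-k)/2})$. Applying the $L^p$ bound to the difference of the kernels shows that $R_A\to0$ in probability. This proves Theorem \ref{t1}.

Under the assumptions of Theorem \ref{t2}, $h_k\in L^{p_k}$ with $p_k=(2k+1)/(2k-1)\le5/3$. Lemma \ref{mom} gives
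\begin{equation}\label{Rp}
\E|R_A|^{p_k}\le Cn^{-1/2}.
\end{equation}
Put $\rho(u)=e^{\ii u}-1-\ii u$, and for $|t|\le c_1\sqrt n$ write
\begin{equation}\label{three}
\E e^{\ii tT_n}=\E e^{\ii tL}+\ii t\,\E[Re^{\ii tL}]+\E[\rho(tR)e^{\ii tL}].
\end{equation}

\emph{The second term.} By (\ref{bart}) and exchangeability,
\[
\E[R_Ae^{\ii tL}]=\sqrt n\,Q_0(t)^{d-k}\,\E\Big[h_k(E_1,\dots,E_k)\prod_{j\le k}Q_1(t;E_j)\Big].
\]
By (\ref{Q}) and (\ref{tail}), $Q_1(t;x)$ differs from a quantity free of $x$ by at most $Ce^{-ct^2}e_n(x)$, where $e_n(x)=\min\{1,n^{-1/2}(1+x+|\psi(x)|)\}$. Since $h_k$ is canonical, that quantity may be subtracted from each factor. H\"older's inequality gives
\begin{equation}\label{first}
|\E[R_Ae^{\ii tL}]|\le C\sqrt n\,e^{-ct^2}\|e_n(E)\|_{k+1/2}^k\le Cn^{-1/2}e^{-ct^2}.
\end{equation}
For the last step, $\|e_n(E)\|_{5/2}^2\le C/n$ when $k=2$. When $k\ge3$, the power of the norm is at most $(\E e_n(E)^3)^{k/(k+1/2)}\le C/n$.

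\emph{The third term.} Let $\omega(u)=\min(|u|,u^2)$. Then $|\rho|\le2\omega$, $\omega(u+v)\le4\omega(u)+4\omega(v)$, and $\omega(u)\le|u|^p$ for $1\le p\le2$. For $|t|$ at most a large constant $t_0$, (\ref{Rp}) bounds the third term by $C|t|n^{-1/2}$.

For $|t|>t_0$ put $m=\lceil n|t|^{-11/6}\rceil$, so that $m\le n/8$. Take two disjoint sets $B_1,B_2$ of $2m$ indices each. For $j=1,2$, let $R_j$ be the sum of the terms of $R$ which involve some $X^1_i$ with $i\in B_j$, and let $R_0=R-R_1-R_2$. Each term of $R$ involves at most one spacing of the first axis. We use the identity
\[
\rho(tR)=\rho(tR_0+tR_1)+\rho(tR_0+tR_2)-\rho(tR_0)+e^{\ii tR_0}(e^{\ii tR_1}-1)(e^{\ii tR_2}-1).
\]
The last product has modulus at most $\omega(tR_1)+\omega(tR_2)$. By Lemma \ref{mom}, the mean of this bound is at most $C|t|^{5/3}n^{-1/2}m/n\le C|t|^{-1/6}n^{-1/2}$.

Each of the other three terms is $\pm\rho(tR')$, where $R'$ does not involve one of the two blocks. Apply (\ref{pair}) to that block with $F=t\psi/\sqrt n$. By Lemma \ref{low}(iii), $[F]\ge c|t|/\sqrt n$. Split $R'$ into a bounded number of canonical sums over product sets, each using at most $n/2$ indices of the first axis, and bound $\omega(tR')$ accordingly. Each resulting expectation involves at most $3n/4$ spacings of that axis. By Lemma \ref{dom} these can be replaced by exponential variables, after which the expectation factorises. Lemma \ref{mom} then gives
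\[
|\E[\rho(tR')e^{\ii tL}]|\le C|t|^{5/3}n^{-1/2}e^{-m[F]^2/2}\le C|t|^{5/3}n^{-1/2}e^{-c|t|^{1/6}} .
\]

So the last two terms of (\ref{three}) have absolute integrals $O(n^{-1/2})$ against $dt/|t|$ on $|t|\le c_1\sqrt n$. Together with (\ref{lin}) and Esseen's smoothing inequality, this proves Theorem \ref{t2}. \hfill$\blacksquare$

\subsection{Behaviour of the characteristic function}

In this section $g\in\M$. Theorem \ref{t3} will follow from two estimates.

\begin{prop}\label{p1}
There are real polynomials $\pi_j$, with $\pi_0=1$, $\pi_1(u)=\kappa_1u+\kappa_3u^3/6$ and $\pi_j(0)=0$ for $j\ge1$, such that for every $J$ and $|t|\le n^{1/4}$,
\[
\E e^{\ii tT_n}=e^{-\sigma^2t^2/2}\sum_{j=0}^{J-1}n^{-j/2}\pi_j(\ii t)+O\big(n^{-J/2}(1+|t|)^J\big).
\]
\end{prop}

\begin{prop}\label{p2}
Let $N\ge1$ and $0<\varepsilon\le1/4$. Then
\[
|\E e^{\ii\theta V_n}|\le Cn^{-N}\qquad\text{for }n^{1/2-d+\varepsilon}\le|\theta|\le\Theta .
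\]
In cases (a), (b), (c) and (d) of Theorem \ref{t3} one may take for $\Theta$, respectively, $n^{-\varepsilon}$, a constant $\theta_0=\theta_0(g,d,N)>0$, $\infty$ and $\pi$.
\end{prop}

\subsubsection{Behaviour at low frequencies}

We prove Proposition \ref{p1}. Insert (\ref{BR}), Stirling's series and the Taylor expansion of the exponential into (\ref{Q}), and integrate in $s$ using (\ref{tail}). For all $r$ and $J$, uniformly in $|t|\le n^{1/4}$,
\begin{equation}\label{Qexp}
Q_r(t;x)=e^{-\tau^2t^2/2}\sum_{j=0}^{J-1}n^{-j/2}Q_{r,j}(t;x)+O\Big(n^{-J/2}\Big\{1+\sum_{i\le r}(x_i+|\psi(x_i)|)\Big\}^J\Big).
\end{equation}
The $Q_{r,j}$ are polynomials in $t$, the $x_i$ and the $\psi(x_i)$. In particular $Q_{r,0}=1$, and
\begin{equation}\label{Q1}
Q_{0,1}=\frac{(\ii t)^3}6\E\psi(E)^3-\frac{\ii t}2\E E^2\psi(E),\qquad Q_{1,1}=Q_{0,1}+\ii t\psi(x).
\end{equation}

Fix $m\ge0$. Expand $R^m$ and group its terms by the sets $A$ and by the pattern of equal indices on each axis. By exchangeability and (\ref{bart}), $\E[R^me^{\ii tL}]$ is a linear combination of a fixed finite family of expectations
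\[
\E\Big[H\prod_{k=1}^dQ_{r_k}(t;E^k_1,\dots,E^k_{r_k})\Big].
\]
Here the $E^k_i$ are independent exponential variables, $H$ is a product of kernels evaluated at them, and the coefficients are Laurent polynomials in $\sqrt n$. All moments of $H$ and $\psi(E)$ are finite. By (\ref{Qexp}), $\E[R^me^{\ii tL}]$ therefore has a uniform expansion, to any order, in the powers $n^{-j/2}$, starting at some possibly negative $j$. Each coefficient is $e^{-\sigma^2t^2/2}$ times a polynomial in $t$.

Lemma \ref{mom} gives $\E|R|^m=O(n^{-m/2})$. Letting $n\to\infty$ with $t$ fixed shows that the coefficients with $j<m$ vanish. The required expansion now follows from
\[
\E e^{\ii tT_n}=\sum_{m=0}^{J-1}\frac{(\ii t)^m}{m!}\E[R^me^{\ii tL}]+O(|t|^Jn^{-J/2}).
\]
The left side equals $1$ at $t=0$ and is conjugated by $t\mapsto-t$. Hence the $\pi_j$ are real and $\pi_j(0)=0$ for $j\ge1$. Only $m=0$ and $m=1$ contribute to $\pi_1$. Since the kernels are canonical, (\ref{Q1}) gives
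\[
\pi_1(\ii t)=d\,Q_{0,1}+\binom d2(\ii t)^3\,\E[h_2(E_1,E_2)\psi(E_1)\psi(E_2)],
\]
which is the stated polynomial. \hfill$\blacksquare$

\subsubsection{Behaviour at moderate frequencies, and the smooth case}

We begin the proof of Proposition \ref{p2}, taking $\theta>0$. An event is called \emph{overwhelming} if its complement has probability $O(n^{-q})$ for every $q$. For $f\in\M$ and $1\le k\le d$ let
\[
f_k(x)=\E f(xW_{d-k}),\qquad \hat f_k(x)=n^{k-d}\sum_{i_{k+1},\dots,i_d}f(xX^{k+1}_{i_{k+1}}\cdots X^d_{i_d}),
\]
so that $\hat f_d=f$. For fixed $x$ and $q\ge2$, Hoeffding's decomposition and Lemma \ref{mom} give $\E|\hat f_k(x)-f_k(x)|^q\le Cn^{-q/2}\E|f(xW_{d-k})|^q$. Integrate against the law of $W_k$ and use Markov's inequality with $q$ large. For every $p$, the event
\begin{equation}\label{conc}
\|\hat f_k-f_k\|_{L^p(\text{law of }W_k)}\le n^{-1/3}
\end{equation}
is then overwhelming. This also controls Lebesgue norms on compact subsets of $(0,\infty)$, where the density of $W_k$ is bounded below.

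Put $\lambda=\theta n^{d-1}\ge n^{\varepsilon-1/2}$ and $F=\lambda\hat g_1$. Then $\theta V_n=\sum_iF(X^1_i)$, and $F$ is independent of the first axis. By (\ref{cf}),
\begin{equation}\label{red}
|\E e^{\ii\theta V_n}|\le C\,\E e^{-n[F]^2/8}.
\end{equation}
If $\lambda\le n^{1/4}$, then Lemma \ref{low}(iii) and (\ref{conc}) give, on an overwhelming event,
\[
[F]\ge[\lambda g_1]-2\lambda n^{-1/3}\ge c\min(\lambda,1)\ge cn^{\varepsilon-1/2}.
\]
This settles the range $\lambda\le n^{1/4}$.

In case (c), take $f=\D g$. Then $\D\hat g_1=\hat f_1$, and $\D g_1=f_1$ by Fubini's theorem. So (\ref{conc}) gives $\int_1^3|\hat g_1'-g_1'|\le Cn^{-1/3}$, and Lemma \ref{low}(iii) gives $[F]\ge c\min(\lambda,1)$ for all $\lambda$. This proves Proposition \ref{p2} in case (c).

The class $\M$ is invariant under dilations, with locally uniform moment bounds. This follows from H\"older's inequality, because the density ratio $a^{-1}e^{x(1-1/a)}$ of $aE$ to $E$ has a moment of some order greater than $1$.

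Suppose that $\Pi(\D)g=0$ in the sense of distributions, for some non-zero polynomial $\Pi$. After modification on a null set, $g$ is smooth and its dilates span a finite-dimensional subspace of $\M$. That subspace contains $\D g$, as a limit of difference quotients, so case (c) applies. We may therefore assume that $g$ satisfies no such equation. It follows that
\begin{equation}\label{rank}
\Pi(\D)g_k\ne0\quad\text{for every non-zero polynomial }\Pi\text{ and }1\le k\le d .
\end{equation}
Indeed, suppose $\Pi(\D)g_k=0$. For $\zeta\in C_c^\infty(\mathbb R)$ let $f(x)=\int g(e^ux)\,\Pi(-d/du)\zeta(u)\,du$. This function is continuous, belongs to $\M$ and has $f_k=0$. By Lemma \ref{lap}, $f(1)=0$. As $\zeta$ is arbitrary, $\Pi(\D)g=0$, a contradiction.

\subsubsection{Behaviour at high frequencies}

By (\ref{red}), it remains to prove that
\begin{equation}\label{goal}
\Prob([F]\le n^{-2/5})\le Cn^{-N}\qquad\text{for }\lambda>n^{1/4},\ \theta\le\Theta .
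\end{equation}
We need one more lemma.

\begin{lem}\label{dens}
Let $M\ge1$, $m\ge4M^2$ and $a_1,\dots,a_m\in[-1,1]$. Let $w_1,\dots,w_m$ be independent and uniform on $[-1,1]$. The vector
\[
\Big(m^{-1/2}\sum_{j\le m}\{(a_j+w_j)^{2q}+(a_j-w_j)^{2q}\}\Big)_{1\le q\le M}
\]
has a density bounded by a constant depending only on $M$.
\end{lem}
\begin{pf}
For $u\in\mathbb R^M$ and $|a|\le1$ let $U(w)=\sum_qu_q\{(a+w)^{2q}+(a-w)^{2q}\}$. The coefficients of $w^2,\dots,w^{2M}$ are obtained from $u$ by a bounded triangular matrix with diagonal entries $2$. Their norm is thus comparable to $|u|$, uniformly in $a$. Hence $|\E e^{\ii U(w_1)}|$ is at most $1-c|u|^2$ near $u=0$, and is bounded away from $1$ on compact sets not containing $0$. It is also at most $C|u|^{-1/(2M)}$, by van der Corput's estimate for polynomial phases of degree at most $2M$. Altogether it is at most $(1+c|u|^2)^{-1/(4M)}$.

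The characteristic function of the vector is therefore bounded in modulus by
\[
(1+c|u|^2/m)^{-m/(4M)}\le\big(1+c|u|^2/(4M^2)\big)^{-M},
\]
which is integrable on $\mathbb R^M$.
\end{pf}

\emph{Step 1: resampling.} Let $1\le l\le d-1$, $1\le m\le n^{0.95}$ and $n^{-1/80}\le\delta\le1/4$. Call a pair $(X_{2j-1},X_{2j})$ \emph{marked} if it has the form
\[
\big(1+\delta(a+w),\ 1+\delta(a-w)\big),\qquad |a|\le1,\ |w|\le1 .
\]
A pair of exponential variables is marked with probability at least $c\delta^2\ge cn^{-1/40}$. Apply Lemma \ref{dom} to the first $\lfloor n/4\rfloor$ pairs. Chernoff's bound shows that, on an overwhelming event, every axis has at least $m$ marked pairs.

For $2\le k\le l+1$ and $j\le m$, let $(a_{kj},w_{kj})$ describe the $j$-th marked pair of axis $k$. Let $\G$ be generated by the positions of the marked pairs, the $a_{kj}$, and all spacings outside these $lm$ pairs. By (P), given $\G$ the $w_{kj}$ are independent and uniform on $[-1,1]$. We work on the overwhelming $\G$-measurable event where there are enough marked pairs and (\ref{conc}) holds for $\hat g_{l+1}$, with an exponent $p$ fixed in Step 4.

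Let $(w'_{kj})$ be an independent copy of $(w_{kj})$. Using either $w$ or $w'$ on each of the $l$ axes gives $2^l$ versions of $F$. Apply the Cauchy--Schwarz inequality once for each of these axes. It shows that all versions satisfy $[F]\le n^{-2/5}$ with conditional probability at least $\Prob([F]\le n^{-2/5}\mid\G)^{2^l}$. If $F^*$ is their alternating sum, subadditivity gives
\begin{equation}\label{box}
\Prob([F]\le n^{-2/5}\mid\G)^{2^l}\le\Prob([F^*]\le2^ln^{-2/5}\mid\G).
\end{equation}
Only the terms that use a resampled spacing on each of the $l$ axes survive in $F^*$. Let $\nu_k$ put mass $+1$ at the $2m$ points $1+\delta(a_{kj}\pm w_{kj})$, and mass $-1$ at the $2m$ points $1+\delta(a_{kj}\pm w'_{kj})$. Let $\nu$ be the image of $\nu_2\otimes\dots\otimes\nu_{l+1}$ under multiplication. It is supported in $[2^{-d},2^d]$, its total variation is at most $(4m)^l$, and
\begin{equation}\label{Fstar}
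F^*(x)=\lambda n^{-l}\int\hat g_{l+1}(xy)\,\nu(dy).
\end{equation}
To prove (\ref{goal}), it suffices to bound the right side of (\ref{box}) by $Cn^{-N'}$, where $N'=2^dN$.

\medskip
\emph{Step 2: parameters in cases (a) and (b).} Put $\eta=n^{-1/(20d)}$. Fix an integer $M$ with $\eta^{M/2}\le n^{-N'}$, and put $\delta=\eta^{1/(4M)}$ and $m_0=4M^2$. Fix an integer $K\ge2M$ with $n^d\delta^K\le n^{-1}$. The integers $M$ and $K$ depend only on $d$ and $N$. Write $\Lambda=\lambda n^{-l}m^{l/2}$.

If $\theta\le n^{-1/4}$, let $l$ be the least integer with $\lambda n^{-l}\le n^{-1/4}$, so that $1\le l\le d-1$. Let $m$ be the least integer $\ge m_0$ with $\Lambda\ge n^{-1/3}$. We have $\lambda n^{-l}>n^{-3/4}$ if $l=1$, and $\lambda n^{-l}>n^{-5/4}$ if $l\ge2$. Hence $m\le n^{11/12}+m_0$, as Step 1 requires. By the minimality of $m$, $\Lambda\le Cn^{-1/4}$.

If $\theta>n^{-1/4}$, take $l=d-1$ and $m=m_0$, so that $\Lambda=\theta m_0^{l/2}$. In both cases
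\begin{equation}\label{Lam}
\Lambda\ge n^{-1/3},\qquad\text{and}\qquad\Lambda\le Cn^{-\varepsilon}\ \text{ if }\theta\le n^{-\varepsilon}.
\end{equation}

\medskip
\emph{Step 3: $F^*$ is rarely close to an affine function.} Since $x^2d^2/dx^2=\D(\D-1)$, the distributions $(\D^jg_{l+1})''$, $0\le j\le lK$, are linearly independent by (\ref{rank}). So there are fixed functions $\varphi_0,\dots,\varphi_{lK}\in C_c^\infty(0,\infty)$ with $\langle\D^jg_{l+1},\varphi_i''\rangle=\mathbf 1_{\{i=j\}}$. Put
\[
H_i(y)=\int\hat g_{l+1}(xy)\varphi_i''(x)\,dx=\frac1y\int\hat g_{l+1}(x)\varphi_i''(x/y)\,dx .
\]
By (\ref{conc}), the derivatives of $H_i$ up to any fixed order are bounded by a constant on $[2^{-d},2^d]$, and
\begin{equation}\label{id}
\D^jH_i(1)=\mathbf 1_{\{i=j\}}+O(n^{-1/3}),\qquad 0\le i,j\le lK .
\end{equation}
Define the polynomials
\[
\Pi_k(z)=\sum_{q=0}^K\binom zq\int(y-1)^q\,\nu_k(dy),\qquad \Pi=\Pi_2\cdots\Pi_{l+1}.
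\]
Expand $H_i(y_2\cdots y_{l+1})$ to order $K$ in each variable about $1$. The remainder is $O(\delta^{K+1})$. Moreover $y^q\partial_y^q/q!=\binom{\D}{q}$, and each operator $y_k\partial_{y_k}$ acts on this function as $\D$ acts on $H_i$. Integrating, and using the choice of $K$, we find
\[
\int H_i\,d\nu=\big(\Pi(\D)H_i\big)(1)+O(n^{-1}).
\]
Let $\|\cdot\|$ be the Euclidean norm of the coefficients of a polynomial. A product of non-zero polynomials is non-zero, so compactness gives $\|\Pi\|\ge c\prod_k\|\Pi_k\|$. With (\ref{id}), this yields
\[
\max_i\Big|\int H_i\,d\nu\Big|\ge c\prod_k\|\Pi_k\|-Cn^{-1}.
\]

The $\binom zq$, $q\le K$, form a basis of the polynomials of degree at most $K$. Thus $\|\Pi_k\|\le\eta\sqrt m$ implies
\[
m^{-1/2}\Big|\int\Big(\frac{y-1}\delta\Big)^{2q}\nu_k(dy)\Big|\le C\eta\delta^{-2M}=C\eta^{1/2},\qquad1\le q\le M .
\]
Given $\G$ and $w'$, this has probability at most $C\eta^{M/2}\le Cn^{-N'}$, by Lemma \ref{dens}. Outside these events, (\ref{Fstar}) and (\ref{Lam}) give
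\begin{equation}\label{big}
\max_i\Big|\int F^*\varphi_i''\Big|\ge c\Lambda\eta^l\ge cn^{-23/60}.
\end{equation}

\medskip
\emph{Step 4: large values of $F^*$ are negligible.} Let $I$ be an interval that serves in Lemma \ref{low}(ii) for all the $\varphi_i$, and let $S=\int_I|F^*|\mathbf 1_{\{|F^*|>1\}}$.

Suppose first that $\theta\le n^{-\varepsilon}$. Write $F^*=\lambda n^{-l}\sum_{\mathbf j}b_{\mathbf j}$, where $\mathbf j\in\{1,\dots,m\}^l$ selects one pair on each resampled axis. Each $b_{\mathbf j}$ is a signed sum of $4^l$ dilates of $\hat g_{l+1}$, so $\int_I|b_{\mathbf j}|^p\le C$ by (\ref{conc}). Exchanging $w_{kj}$ and $w'_{kj}$ preserves the conditional law and changes the sign of the $b_{\mathbf j}$ with $j_k=j$. Khintchine's inequality on each axis therefore gives, for $p\ge2$,
\[
\E(S\mid\G)\le\E\Big(\int_I|F^*|^p\Bigm|\G\Big)\le C(\lambda n^{-l})^p\,\E\Big(\int_I\Big(\sum_{\mathbf j}b_{\mathbf j}^2\Big)^{p/2}\Bigm|\G\Big)\le C\Lambda^p .
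\]
Take $p=(N'+1)/\varepsilon$. By (\ref{Lam}), $\Prob(S>n^{-2/5}\mid\G)\le Cn^{-N'}$.

Suppose next that $g$ is locally bounded and $n^{-\varepsilon}<\theta\le\theta_0$. Then $l=d-1$, $m=m_0$ and $\hat g_{l+1}=g$. By (\ref{Fstar}), $|F^*|\le C\theta_0(4m_0)^{d-1}$ on $I$. So $S=0$ if $\theta_0$ is small enough.

In both situations, (\ref{big}) and $S\le n^{-2/5}$ hold with conditional probability $1-O(n^{-N'})$. Since $23/60<2/5$, Lemma \ref{low}(ii) then gives $[F^*]\ge cn^{-23/60}>2^ln^{-2/5}$. This proves (\ref{goal}) in cases (a) and (b).

\subsubsection{Behaviour of the number of small cells}

Let $g=\mathbf 1_{(0,b]}$. In view of case (b), only $\theta_0\le\theta\le\pi$ remains. Use Step 1 with $l=d-1$, $\delta=1/4$ and a fixed $m\ge(4l+2)N'$. Now $F^*(x)=\theta\,\nu((0,b/x])$, and $\nu$ consists of $(4m)^l$ signed unit masses. Each mass is labelled by the choice, on each resampled axis, of a pair, a sign $\pm$, and one of $w,w'$.

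Suppose that one of the masses is at distance more than $n^{-1/2}$ from all the others. Then $F^*$ has a jump $\pm\theta$ at some $x_0\in[2^{-d}b,2^db]$, and no other jump within distance $v=cn^{-1/2}$. Thus $\nabla_vF^*=\pm\theta$ on $(x_0-v,x_0)$, while $\nabla_vF^*=0$ on $(2^db,\infty)$. Lemma \ref{low}(i) gives $[F^*]\ge cn^{-1/4}>2^ln^{-2/5}$.

If there is no such mass, then each point $y_j=\prod_k\{1+\delta(a_{kj}+w_{kj})\}$, $j\le m$, lies within $n^{-1/2}$ of a point $\tilde y_j$ with a different label. There are boundedly many choices of these labels; fix one. Let $k(j)$ be an axis on which the labels of $y_j$ and $\tilde y_j$ differ. As a function of $w_{k(j),j}$, the point $\tilde y_j$ is constant or decreasing, so $y_j-\tilde y_j$ has derivative at least $c$.

Join $j$ to each other pair index that occurs in the label of $\tilde y_j$. This graph on $\{1,\dots,m\}$ has at most $lm$ edges. By Tur\'an's theorem it has an independent set of size at least $m/(2l+1)$. Condition on all variables except the $w_{k(j),j}$ with $j$ in that set. The corresponding events $|y_j-\tilde y_j|\le n^{-1/2}$ become independent, and each has probability at most $Cn^{-1/2}$.

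The right side of (\ref{box}) is therefore at most $Cn^{-m/(4l+2)}\le Cn^{-N'}$. This completes the proof of Proposition \ref{p2}. \hfill$\blacksquare$

\subsubsection{Proof of Theorem \ref{t3}}

Define $P_j$ by $\int e^{\ii tz}\,d(P_j\Phi')(z)=\pi_j(\ii t/\sigma)e^{-t^2/2}$. This gives the stated $P_1$. Fix $J\ge1$, with $J=2d-1$ in cases (a) and (b). We may assume $\varepsilon\le1/(2J+6)$. Put
\[
e(t)=\E e^{\ii tT_n}-e^{-\sigma^2t^2/2}\sum_{j=0}^{J+1}n^{-j/2}\pi_j(\ii t),\qquad t_n=\min(\Theta,n^J)\,n^{d-1/2},
\]
where $\Theta$ is given by Proposition \ref{p2} with $N=J+d$.

We have $|e(t)|\le C|t|$, because $e(0)=0$ and $\E|T_n|\le C$ by Lemma \ref{mom}. Use this for $|t|\le n^{-J}$. For $|t|\le n^\varepsilon$, Proposition \ref{p1} gives $|e(t)|\le Cn^{-(J+1)/2-\varepsilon}$. For $n^\varepsilon\le|t|\le t_n$, Proposition \ref{p2} gives $|e(t)|\le Cn^{-J-d}$. Esseen's smoothing inequality now yields
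\[
\Delta_{n,J+2}\le C\int_{|t|\le t_n}\frac{|e(t)|}{|t|}\,dt+\frac C{t_n}\le Cn^{-J/2}+\frac C{t_n}.
\]
The last two terms of $\Psi_{n,J+2}$, and their derivatives, are $O(n^{-J/2})$. This proves (a), (b) and (c).

In case (d), $t_n=\pi n^{d-1/2}$, and the same bounds give $\int_{|t|\le t_n}|e(t)|\,dt=O(n^{-J/2})$. The claim follows from the inversion formula
\[
n^{d-1/2}\,\Prob(V_n=v)=\frac1{2\pi}\int_{|t|\le t_n}e^{-\ii t(v-n^d\mu)/n^{d-1/2}}\,\E e^{\ii tT_n}\,dt .\qquad\blacksquare
\]

\subsection{Sharpness}\label{sharp}

\emph{The remainder in Theorem \ref{t3}(b).} By part (d), for $g=\mathbf 1_{(0,b]}$ the largest atom of $V_n$ is asymptotic to $n^{1/2-d}/(\sigma\sqrt{2\pi})$. So no continuous function approximates the distribution function to within $o(n^{1/2-d})$.

\emph{The rate in Theorem \ref{t2}.} For $g(x)=x^2$ we have $\psi(x)=2^{d-1}(x^2-4x+2)$ and $\kappa_1=-d2^d$. Hence $P_1\ne0$, and the order $n^{-1/2}$ is attained.

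\emph{The exponents in Theorem \ref{t1} for $d=2$.} The condition on $g_1$ is what makes $\sigma$ finite. To see that $4/3$ cannot be lowered, take $g(x)=|x-1|^{-a}$ for $x\neq1$, with $3/4<a<1$. Then $g_1$ is bounded, and $g(W_2)\in L^p$ for all $p<1/a$.

Fix $t\ne0$ and put $z_j=1/X^2_j$, so that $tn^{-3/2}V_n=\sum_iF(X^1_i)$ with
\[
F(x)=tn^{-3/2}\sum_jz_j^a|x-z_j|^{-a}.
\]
By Lemma \ref{dom}, with probability tending to $1$ at least $cn$ of the $z_j$ lie in $[1,2]$. By the same lemma, the expected number of pairs of points $z_j$ in $[1/2,3]$ at distance less than $1/(n\log n)$ is $O(n/\log n)$. So, with probability tending to $1$, at least $cn$ points $z_j\in[1,2]$ are at least that far from all the others.

Let $v=n^{-3/(2a)}$. For such a point and $1\le u\le2$,
\[
\nabla_vF(z_j+uv)=tz_j^a\{(u+1)^{-a}-u^{-a}\}+O\big(n^{-1/2}v(n\log n)^{1+a}\big).
\]
The error tends to $0$ because $a<1$, and the main term is not constant in $u$. Hence $\int_{z_j+v}^{z_j+2v}|e^{\ii\nabla_vF}-\zeta|^2\ge cv$ for every complex $\zeta$. Lemma \ref{low}(i) gives $n[F]^2\ge cn^2v$, which tends to infinity because $a>3/4$. By (\ref{cf}), $\E e^{\ii tT_n}\to0$ for every $t\ne0$, so no centring makes $T_n$ tight.

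We do not claim that the other moment exponents are optimal, and we do not know whether the $\varepsilon$ in Theorem \ref{t3}(a) can be removed.

\section*{References}

\begin{description}

\item {\sc Baryshnikov,} Yu., {\sc Penrose,} M.D. and {\sc Yukich,} J.E. (2009). Gaussian limits for generalized spacings. {\it Annals of Applied Probability}, \textbf{19}, 158--185.

\item {\sc Beirlant,} J., {\sc Janssen,} P. and {\sc Veraverbeke,} N. (1991). On the asymptotic normality of functions of uniform spacings. {\it The Canadian Journal of Statistics}, \textbf{19}, 93--101.

\item {\sc Bentkus,} V., {\sc Jing,} B.-Y. and {\sc Zhou,} W. (2009). On normal approximations to $U$-statistics. {\it Annals of Probability}, \textbf{37}, 2174--2199.

\item {\sc Berkowitz,} R. (2018). A local limit theorem for cliques in $G(n,p)$. arXiv:1811.03527.

\item {\sc Bhattacharya,} R.N. and {\sc Rao,} R.R. (1976). {\it Normal Approximation and Asymptotic Expansions}. Wiley, New York.

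\item {\sc Bickel,} P.J., {\sc G\"otze,} F. and {\sc van Zwet,} W.R. (1986). The Edgeworth expansion for $U$-statistics of degree two. {\it Annals of Statistics}, \textbf{14}, 1463--1484.

\item {\sc Bloznelis,} M. and {\sc G\"otze,} F. (2022). Edgeworth approximations for distributions of symmetric statistics. {\it Probability Theory and Related Fields}, \textbf{183}, 1153--1235.

\item {\sc Costello,} K.P., {\sc Tao,} T. and {\sc Vu,} V. (2006). Random symmetric matrices are almost surely nonsingular. {\it Duke Mathematical Journal}, \textbf{135}, 395--413.

\item {\sc Cucala,} L. (2005). Le Cam spacings theorem in dimension two. arXiv:math/0507367.

\item {\sc Cucala,} L. and {\sc Thomas-Agnan,} C. (2006). Spacings-based tests for spatial randomness and coordinate-invariant procedures. {\it Annales de l'ISUP}, \textbf{50}.

\item {\sc Does,} R.J.M.M., {\sc Helmers,} R. and {\sc Klaassen,} C.A.J. (1987). On the Edgeworth expansion for the sum of a function of uniform spacings. {\it Journal of Statistical Planning and Inference}, \textbf{17}, 149--157.

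\item {\sc Does,} R.J.M.M. and {\sc Klaassen,} C.A.J. (1984). The Berry--Esseen theorem for functions of uniform spacings. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, \textbf{65}, 461--472.

\item {\sc Friedrich,} K.O. (1989). A Berry--Esseen bound for functions of independent random variables. {\it Annals of Statistics}, \textbf{17}, 170--183.

\item {\sc G\"otze,} F. (1979). Asymptotic expansions for bivariate von Mises functionals. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, \textbf{50}, 333--355.

\item {\sc Holst,} L. (1979). Asymptotic normality of sum-functions of spacings. {\it Annals of Probability}, \textbf{7}, 1066--1072.

\item {\sc Koroljuk,} V.S. and {\sc Borovskich,} Yu.V. (1994). {\it Theory of $U$-Statistics}. Kluwer, Dordrecht.

\item {\sc Le Cam,} L. (1958). Un th\'eor\`eme sur la division d'un intervalle par des points pris au hasard. {\it Publications de l'Institut de Statistique de l'Universit\'e de Paris}, \textbf{7}, 7--16.

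\item {\sc Pyke,} R. (1965). Spacings. {\it Journal of the Royal Statistical Society Series B}, \textbf{27}, 395--449.

\item {\sc Sah,} A. and {\sc Sawhney,} M. (2022). Local limit theorems for subgraph counts. {\it Journal of the London Mathematical Society}, \textbf{105}, 950--1011.

\item {\sc Singh,} R. and {\sc Misra,} N. (2021). $U$-statistic based on overlapping sample spacings. arXiv:2110.10737.

\item {\sc Tung,} D.D. and {\sc Jammalamadaka,} S.R. (2012). $U$-statistics based on spacings. {\it Journal of Statistical Planning and Inference}, \textbf{142}, 673--684.

\end{description}

\end{document}
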